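\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Strict Saddles of Every Index Attract the Subgradient Method\\ on an Open Set of Weakly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that genericity of the smooth part of a weakly convex objective does not make the randomly initialized subgradient method avoid strict saddles. Given a smooth function $\varphi$ on $\RR^n$ with generic critical points, we construct an explicit convex regularizer $m$ on $\RR^5$ and, arbitrarily close to $\varphi$, a $C^3$-open set of functions $g$ for which every critical point of $m(x)+g(x,y)$ attracts an open set of initial points. The critical points lie on an active manifold, are nondegenerate, and may have any index. The result holds for all step sizes $ct^{-\gamma}$ with $c>0$ and $0<\gamma<1$. The attraction also survives occasional perturbations of the kind that gradient and proximal methods use to escape saddles.
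\end{abstract}

\section{Introduction}

Simple first-order methods are expected to find local minimizers of typical nonconvex problems. For smooth objectives, three kinds of randomness are known to achieve this. One can add noise at every step \cite{pemantle}. One can draw only the initial point at random \cite{lee}, including when the step sizes vary or vanish \cite{ppw,mb}. One can also add a small perturbation occasionally, which gives an escape time that is polylogarithmic in the dimension \cite{jin}. This paper asks whether the last two suffice for the subgradient method on typical nonsmooth problems.

In nonsmooth optimization the word ``typical'' is essential. Davis and Drusvyatskiy \cite{dd} exhibited a weakly convex function with a saddle that attracts the proximal point method from a cone of initial points. They also showed that this behavior is exceptional. After almost every linear tilt of a semialgebraic weakly convex function, each critical point is a local minimizer or an active strict saddle, and the latter are unstable for proximal methods. Huang and Zhu \cite{hz} then brought the occasional perturbations of \cite{jin} to the proximal point, proximal gradient and proximal linear methods, in a framework that requires a model of the objective with two-sided quadratic accuracy. Davis, D\'iaz and Drusvyatskiy \cite{ddd} allowed subgradient steps, but only inside an inner loop that approximates the proximal map.

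For the subgradient method itself, the general results require persistent noise. Davis, Drusvyatskiy and Jiang \cite{ddj} and Bianchi, Hachem and Schechtman \cite{bhs} proved that with such noise, and for almost every tilt of a definable weakly convex function, the method converges only to local minimizers. The first paper leaves the noiseless case open, and the second does not expect random initialization to suffice. It does suffice for certain robust recovery objectives \cite{cll}. The closest negative results are those of J.~Li \cite{li} and of S.~Li and Hu \cite{lihu}, where stochastic subgradient iterates are attracted to nonminimizing points. Those points admit directions of linear decrease, which a critical point of a weakly convex function cannot have.

A single bad objective would not settle the noiseless question, since it might disappear under a tilt, as the example in \cite{dd} does. An example that survives tilts might still disappear under a small quadratic perturbation. We rule out all remedies of this kind. Our {\bf main contributions} are the following.
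\begin{enumerate}
\item We construct a $C^3$-open set of weakly convex objectives with the strict saddle property on which the subgradient method converges to strict saddles from open sets of initial points. In particular, the generic convergence theorems of \cite{ddj,bhs} have no analogue with random initialization in place of noise.
\item We show that the landscape along the active manifold is essentially arbitrary. It can have any dimension, and all of its critical points, including its local maxima, become attracting at once. An arbitrarily weak coupling to five nonsmooth variables is enough.
\item We show that the iterates stay trapped under every realization of the occasional perturbations of \cite{jin,hz}. The framework of \cite{hz} therefore does not extend to the one-sided linear model.
\end{enumerate}

The construction borrows four ideas from control and circuit design: relay feedback \cite{utkin}, Bass's Lyapunov equation \cite{armstrong}, stabilization of an equilibrium whose position is unknown \cite{pyragas}, and cancellation of offsets by sampling twice \cite{enz}. The main step is to realize such a controller through the oscillations of the subgradient method, in a way that cancels both the gradient and the Hessian of an unknown perturbation.

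\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean norm, $x^{(i)}$ for the coordinates of $x$, $\e_i$ for the standard basis and $\BB_0(r)$ for the ball of radius $r$ about the origin. A function $f$ is $\ell$-weakly convex if $f+\frac\ell2\norm{\cdot}^2$ is convex. Its subdifferential is $\partial f$, and $\partial_Bf(z)\subset\partial f(z)$ is the set of limits of gradients at points tending to $z$. We set $\norm{g}_{C^3}=\max_{1\le i\le3}\sup_z\norm{\nabla^ig(z)}$. Constants in $O(\cdot)$ depend only on the function $\varphi$ of Assumption \ref{as:phi}.

\section{The Perturbed Subgradient Algorithm}

We consider the problem
\begin{equation}\label{eq:prob}
\min_{z=(x,y)\in\RR^5\times\RR^n} f(z)\equiv g(x,y)+m(x),
\end{equation}
with $g$ smooth and $m$ convex. The subgradient method iterates
\begin{equation}\label{eq:sg}
z_{t+1}=z_t-\alpha_tG_t,\qquad G_t\in\partial_Bf(z_t).
\end{equation}
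This is the proximal step for the model $f(z_t)+\ip{G_t}{z-z_t}$, which bounds $f$ up to a quadratic error from below only. We will also obtain a set of initial points of positive measure whose iterates never meet a point of nondifferentiability, so the rule for choosing subgradients does not matter.

Algorithm \ref{alg} adds occasional perturbations to \eqref{eq:sg}. The test that triggers them is arbitrary. In \cite{hz} it checks whether the Moreau envelope has a small gradient.

\begin{algorithm}[H]
\caption{Perturbed Subgradient Algorithm}\label{alg}
\begin{algorithmic}
\REQUIRE $z_0$, step sizes $\alpha_t$, radius $r$, a test.
\STATE $t_{\rm last}\leftarrow0$
\FOR{$t=0,1,\dots$}
\STATE $\xi_t\leftarrow0$
\IF{the test succeeds and $\sum_{i=t_{\rm last}}^{t-1}\alpha_i\ge1$}
\STATE draw $\xi_t$ uniformly from $\BB_0(r)$; \quad $t_{\rm last}\leftarrow t$
\ENDIF
\STATE $z_{t+1}\leftarrow z_t-\alpha_t(G_t+\xi_t)$ with $G_t\in\partial_Bf(z_t)$
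\ENDFOR
\end{algorithmic}
\end{algorithm}

Our analysis is deterministic and uses only the following properties.

\begin{definition}[Admissible schedule]\label{def:adm}
Let $\rho_t=\alpha_{t+1}/\alpha_t$. The sequence $(\alpha_t,\xi_t)$ is $\delta$-admissible if
\begin{equation}\label{eq:steps}
0<\alpha_t\le\delta,\qquad|\rho_t-1|\le\delta\alpha_t,\qquad|\rho_{t+1}-\rho_t|\le\delta\alpha_t^2,
\end{equation}
and there is a set $\cP$ of times such that $\norm{\xi_t}\le\delta$ on $\cP$, $\norm{\xi_t}\le\delta\alpha_t^2$ off $\cP$, and $\sum_{i=t}^{t'-1}\alpha_i\ge1$ for all $t<t'$ in $\cP$.
\end{definition}

\begin{remark}\label{rem:steps}
For $\alpha_t=c(t+1)^{-\gamma}$ with $0<\gamma\le1$ we have $|\rho_t-1|\le(t+2)^{-1}$ and $|\rho_{t+1}-\rho_t|\le2(t+2)^{-2}$. Hence \eqref{eq:steps} holds for all large $t$ if $\gamma<1$, or if $\gamma=1$ and $c\ge2/\delta$. For target accuracy $\epsilon$, the scheme of \cite{hz} uses a constant step $\alpha$, a radius at most of order $\epsilon$, and a waiting time at least of order $1/(\alpha\sqrt\epsilon)$. It is $\delta$-admissible once $\alpha$ and $\epsilon$ are small.
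\end{remark}

\section{Active Strict Saddles and the Objective Functions}\label{sec:obj}

\begin{definition}[Active manifolds and strict saddles \cite{dd}]
Let $z^*$ be a critical point of a weakly convex function $f$. A $C^2$ manifold $\M\ni z^*$ is active if, near $z^*$, the restriction $f|_\M$ is $C^2$ and the subgradients of $f$ at points off $\M$ are bounded away from zero. The index of $z^*$ is the number of negative eigenvalues of the Hessian of $f|_\M$, and $z^*$ is a strict saddle if its index is positive. The strict saddle property means that all critical points are local minimizers or strict saddles.
\end{definition}

Our active manifold will be $\M=\{0\}\times\RR^n$. The landscape along it is prescribed in advance.

\begin{assumption}\label{as:phi}
The function $\varphi:\RR^n\to\RR$ is $C^3$, with $\norm{\varphi}_{C^3}<\infty$ and $\liminf_{\norm y\to\infty}\norm{\nabla\varphi(y)}>0$. At each critical point, the eigenvalues of its Hessian are simple and nonzero.
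\end{assumption}

Such a function has finitely many critical points. A coercive semialgebraic example is
\begin{equation}\label{eq:example}
\varphi(y)=\sum_{i=1}^n i\,\frac{3+(y^{(i)})^2}{\sqrt{1+(y^{(i)})^2}}.
\end{equation}
Its critical set is $\{-1,0,1\}^n$, every index from $0$ to $n$ occurs, and all of its local minima are global.

\paragraph{The regularizer.} In $\RR^5$ take the unit vectors
\[
p=\tfrac1{\sqrt2}(\e_2-\e_3),\qquad q=\tfrac1{\sqrt2}(\e_1-\e_2),\qquad u=p+q,
\]
so that $\ip pu=\ip qu=\frac12$. For a small number $a>0$ and a sign $\sigma\in\{\pm1\}$, put
\begin{align*}
s_\sigma(x)&=\sigma x^{(4)}-a\norm x, & Q_\sigma(x)&=\frac{7(x^{(1)})^2+7(x^{(5)})^2+2s_\sigma(x)^2}{16\norm x},\\
c_\sigma&=u+\sigma a(3\e_4+\e_5), & c'_\sigma&=-2u-\sigma a(11\e_4+3\e_5),
\end{align*}
with $Q_\sigma(0)=0$. We define $m$ as the maximum of the six functions
\begin{equation}\label{eq:m}
\begin{aligned}
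m^0_\sigma(x)&=2\norm x-Q_\sigma(x)+3a\max\{-s_\sigma(x),0\}+\ip{c_\sigma}x,\\
m^1_\sigma(x)&=\ip{c'_\sigma}x,\\
m^2_\sigma(x)&=\max\{2\ip\nu x:\norm\nu\le1,\ \ip\nu q\ge\tfrac12\}+\ip{c_\sigma}x.
\end{aligned}
\end{equation}

\begin{lemma}[Properties of the regularizer]\label{lem:m}
For small $a$, the function $m$ is convex, semialgebraic and positively homogeneous, and $m(x)\ge\frac12\norm x$.
\end{lemma}

\paragraph{The coupling.} Let $\bar y$ be a critical point of $\varphi$, let $H=\nabla^2\varphi(\bar y)$ have eigenvalues $\lambda_i$, and let $L=\norm H+1$. In an orthonormal eigenbasis of $H$ define
\[
b=(1,\dots,1),\qquad\Gamma_{ik}=(2L-\lambda_i-\lambda_k)^{-1}.
\]
The matrix $\Gamma$ is positive definite, being the Gram matrix in $L^2(0,\infty)$ of the linearly independent functions $e^{-(L-\lambda_i)t}$. Set $\theta=\Gamma^{-1}b$ and $V(Y)=Y^\top\Gamma^{-1}Y$. From $(LI-H)\Gamma+\Gamma(LI-H)=bb^\top$ we get
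\begin{equation}\label{eq:bass}
-2Y^\top\Gamma^{-1}HY=\ip\theta Y^2-2LV(Y).
\end{equation}
Define the $5\times n$ matrix
\[
B_{\bar y}=-a^{1/4}\,\e_4(H^{-1}\theta)^\top+\e_5b^\top.
\]
Fix a compactly supported semialgebraic $C^3$ function $\psi$ that equals $1$ near the origin of $\RR^{5+n}$ and whose translates to the points $(0,\bar y)$ have disjoint supports. For a coupling strength $\kappa>0$, let
\begin{equation}\label{eq:g0}
g_0(x,y)=\varphi(y)-\kappa\sum_{\bar y}\psi(x,y-\bar y)\,\ip x{B_{\bar y}(y-\bar y)}.
\end{equation}

\section{Main Results}

\subsection{An Easy Case: Separable Objectives}

If $g(x,y)=\varphi(y)$, the $y$-component of \eqref{eq:sg} is gradient descent on $\varphi$. The smooth theory \cite{lee,ppw,mb} then applies under its step size conditions, and strict saddles are avoided from almost every initial point. Since $\norm{g_0-\varphi}_{C^3}=O(\kappa)$, the open sets below come arbitrarily close to this case.

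\subsection{Attraction on an Open Set of Objectives}

\begin{theorem}\label{thm:main}
Let $\varphi$ satisfy Assumption \ref{as:phi}. There is $a_0>0$ such that the following holds for all $a,\kappa\in(0,a_0)$. Put $\delta=a^2\kappa^2$, let $g$ be any $C^3$ function with $\norm{g-g_0}_{C^3}<\delta$, and let $f=g+m$.
\begin{enumerate}
\item The function $f$ is Lipschitz and weakly convex and has the strict saddle property. Its critical points are the points $z^*=(0,y^*)$, one for each critical point $\bar y$ of $\varphi$, where $y^*=\bar y+O(\delta)$. Each has the active manifold $\{0\}\times\RR^n$, a nonsingular Hessian along it, and the same index as $\bar y$.
\item Let $z^*$ be any critical point. Let $\alpha_t=c(t+1)^{-\gamma}$, where $0<\gamma<1$ and $c>0$, or $\gamma=1$ and $c\ge2/\delta$. There is a nonempty open set of initial points from which every sequence \eqref{eq:sg} converges to $z^*$.
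\item For the same $z^*$ and step sizes, there is a set of initial points of positive Lebesgue measure from which $z_t\to z^*$ and $f$ is differentiable at every iterate.
\end{enumerate}
\end{theorem}

Parts 2 and 3 follow from an explicit trapping region. Fix $z^*$, and let $H,b,\theta,V$ and $B=B_{\bar y}$ be the corresponding objects of Section \ref{sec:obj}. Choose $V_0>0$ so that $V(Y)\le V_0$ implies $|\ip\theta Y|\le1$. Rescale the iterates as
\[
X_t=\frac{x_t}{\alpha_t},\qquad Y_t=\frac{y_t-y^*}{a\kappa\alpha_t}.
\]
With the seminorm $\norm X_*=|X^{(1)}|+4|X^{(2)}|+2|X^{(3)}|+|X^{(5)}|$, define
\[
\cS_\sigma=\{X:\ \norm{X-p}_*<a^{3/2},\ \ a/2<\sigma X^{(4)}<3a\}.
\]

\begin{theorem}\label{thm:trap}
In the setting of Theorem \ref{thm:main}, let $z_{t+1}=z_t-\alpha_t(G_t+\xi_t)$ with $G_t\in\partial_Bf(z_t)$ and $(\alpha_t,\xi_t)$ $\delta$-admissible. If $z_0$ lies in the nonempty open set
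\begin{equation}\label{eq:trap}
X_0\in\cS_+\cup\cS_-,\qquad V(Y_0)<V_0/4,
\end{equation}
then $\norm{z_t-z^*}=O(\alpha_t)$ for all $t\ge0$.
\end{theorem}

In particular, Algorithm \ref{alg} with a constant step $\alpha\le\delta$ and radius $r\le\delta$, started in \eqref{eq:trap}, stays within $O(\alpha)$ of $z^*$ forever, whatever perturbations are drawn.

Taking $\varphi$ from \eqref{eq:example} and $g=g_0-\ip v\cdot$ in Theorem \ref{thm:main} answers the question for the notion of genericity used in \cite{dd,ddj,bhs}.

\begin{corollary}\label{cor:tilt}
For every $n\ge1$ there are a coercive, Lipschitz, semialgebraic, weakly convex function $f_0$ on $\RR^{n+5}$ and $\delta>0$ with the following property. For every $\norm v<\delta$, every $c>0$ and every $\gamma\in(0,1)$, the subgradient method on $f_0-\ip v\cdot$, with steps $c(t+1)^{-\gamma}$ and a standard Gaussian initial point, converges to a strict saddle of each index $1,\dots,n$ with positive probability.
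\end{corollary}

These probabilities may be small. If the objective is also adapted to the schedule away from its saddle, the failure becomes almost certain.

\begin{corollary}\label{cor:large}
Fix $c>0$, $\gamma\in(0,1)$ and $\epsilon>0$. There is a weakly convex function $F$ on $\RR^6$ such that, for every $\tilde g$ with $\norm{\tilde g}_{C^3}$ small enough, the method \eqref{eq:sg} on $F+\tilde g$ with steps $c(t+1)^{-\gamma}$ converges to a strict saddle from every initial point with $\norm{z_0}>\epsilon$.
\end{corollary}

\subsection{Proof Sketch}

The $x$-iterates oscillate with amplitude of order $\alpha_t$. Through the coupling they exert a force of that order on $y$, which can overcome the negative curvature within distance of order $\alpha_t$ from $y^*$. The difficulty is to direct this force. A perturbation of $g$ moves $y^*$ by an amount that is eventually far larger than $\alpha_t$, so the position of $y^*$ cannot be built into $m$. Instead, the oscillation measures the \emph{velocity} of $y$. This is a signal of order $\alpha_t^2$ per step. The gradient and Hessian of the perturbation disturb $X_t$ at orders $\delta$ and $\delta\alpha_t$, so both must be cancelled.

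The cancellation comes from alternating two kinds of steps. A unit gradient step on $2\norm X$ is the map $X\mapsto-X$ on the unit sphere, and a step on a linear function is a translation. If a small linear disturbance $EX$ is added to both, their composition has linear part
\[
(I+E)(-I+E)=-I+E^2.
\]
The Hessian therefore drops out of the linear part to first order. Two such pairs of steps give $X\mapsto-(-X+U)+U'=X+U'-U$. Every constant input cancels, and only the change in the input remains.

Accordingly, we call steps $4j,\dots,4j+3$ the $j$th \emph{cycle}. It is \emph{unperturbed} if it contains no time in $\cP$. It has \emph{mode} $\sigma$ if $X_{4j}\in\cS_\sigma$, and we then write
\[
s_j=s_\sigma(X_{4j}),\qquad h_j=a\kappa^2\alpha_{4j}^2.
\]
The next two lemmas are in the setting of Theorem \ref{thm:trap}.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
$t$ & Active piece & Part of $X_t$ in $\mathrm{span}(\e_1,\e_2,\e_3)$ & $\sigma X_t^{(4)}$ & $\sigma X_t^{(5)}$\\
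\midrule
$4j$ & $m^0_\sigma$ & $p$ & $a+s_j$ & $0$\\
$4j+1$ & $m^1_\sigma$ & $-p-u$ & $-4a-s'$ & $-a$\\
$4j+2$ & $m^2_\sigma$ & $q$ & $7a-s'$ & $2a$\\
$4j+3$ & $m^1_\sigma$ & $-q-u$ & $-10a+s'$ & $-3a$\\
$4j+4$ & & $p$ & $a+s'$ & $0$\\
\bottomrule
\end{tabular}
\caption{A cycle of mode $\sigma$, up to errors $O(a^{3/2})$. Here $s'=\frac34s_j-3a\chi_j$.}\label{tab}
\end{table}

\begin{lemma}[Four-step cycle]\label{lem:cycle}
Suppose cycle $j$ has mode $\sigma$ and $V(Y_{4j})\le V_0$. Then Table \ref{tab} holds for some $\chi_j\in\{0,1\}$, where $\chi_j=0$ if $s_j>0$ and $\chi_j=1$ if $s_j<0$. If $\chi_j=0$, the next cycle has mode $\sigma$. If $\chi_j=1$, it has mode $-\sigma$ and $s_{j+1}\ge a/2$. Moreover, $Y_t=Y_{4j}+O(a)$ for $4j\le t\le4j+4$, and for an unperturbed cycle
\begin{equation}\label{eq:force}
Y_{4j+4}=Y_{4j}+4\alpha_{4j}\big(-HY_{4j}-\tfrac12\sigma b+O(a^{1/4})\big).
\end{equation}
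\end{lemma}

\begin{lemma}[Measuring the velocity]\label{lem:sense}
To each cycle as in Lemma \ref{lem:cycle}, and to its successor, one can assign a number $\omega_j\ge0$ with $\omega_j=O(a)$ so that the following holds. If cycle $j$ is unperturbed and $\chi_j=0$, then
\begin{align}
s_{j+1}&=\tfrac34s_j+4a^{1/4}h_j\,\sigma\ip\theta{Y_{4j}}+O\big(a(s_j+\omega_j)+\sqrt a\,h_j\big),\label{eq:s}\\
\omega_{j+1}&\le\tfrac12\omega_j+O\big(a(s_j+\omega_j)+h_j\big).\label{eq:omega}
\end{align}
\end{lemma}

\begin{remark}
There is no term of order $\delta$ or $\delta\alpha_t$ in \eqref{eq:s}. Thus $s_j$ decays to the scale of the signal and crosses zero when the mode disagrees with the sign of $\ip\theta Y$. Apart from short delays, \eqref{eq:force} then follows the relay system $\dot Y=-HY-\frac12b\,\mathrm{sign}\ip\theta Y$. By \eqref{eq:bass}, $V$ decreases along this system near the origin.
\end{remark}

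\section{Conclusion and Future Directions}

For the subgradient method, random initialization, a generic smooth perturbation of the objective, and occasional small perturbations of the iterates do not guarantee escape from strict saddles, even when they are combined. Our open sets keep the regularizer fixed, and that regularizer is specially designed. The following questions remain open.
\begin{enumerate}
\item Is avoidance generic for polyhedral regularizers such as the $\ell_1$ norm? Our reflections need the curvature of the Euclidean norm.
\item Is avoidance generic for composite objectives $h\circ F$ when the inner map $F$ is perturbed? This changes the metric in which the reflections are exact.
\item Do independent random step sizes restore avoidance for generic objectives? They violate \eqref{eq:steps}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{armstrong} E.~S. Armstrong. An extension of Bass' algorithm for stabilizing linear continuous constant systems. \emph{IEEE Trans. Automat. Control}, 20, 1975.
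\bibitem{bhs} P.~Bianchi, W.~Hachem, and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Math. Oper. Res.}, 2024. arXiv:2108.02072.
\bibitem{cll} Z.~Cai, L.~Lai, and T.~Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062, 2026.
\bibitem{cil} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem{ddd} D.~Davis, M.~D\'iaz, and D.~Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. \emph{SIAM J. Optim.}, 2022. arXiv:2106.09815.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.}, 2022. arXiv:1912.07146.
\bibitem{ddj} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.
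\bibitem{enz} C.~C. Enz and G.~C. Temes. Circuit techniques for reducing the effects of op-amp imperfections: autozeroing, correlated double sampling, and chopper stabilization. \emph{Proc. IEEE}, 84, 1996.
\bibitem{hz} M.~Huang and W.~Zhu. Escaping saddle points for nonsmooth weakly convex functions via perturbed proximal algorithms. arXiv:2102.02837, 2021.
\bibitem{jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
\bibitem{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem{li} J.~Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
\bibitem{lihu} S.~Li and J.~Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.
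\bibitem{mb} A.-A. Mu\c{s}at and N.~Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem{ppw} I.~Panageas, G.~Piliouras, and X.~Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. In \emph{NeurIPS}, 2019.
\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18, 1990.
\bibitem{pyragas} K.~Pyragas, V.~Pyragas, I.~Z. Kiss, and J.~L. Hudson. Stabilizing and tracking unknown steady states of dynamical systems. \emph{Phys. Rev. Lett.}, 89, 2002.
\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{utkin} V.~I. Utkin. Variable structure systems with sliding modes. \emph{IEEE Trans. Automat. Control}, 22, 1977.
\end{thebibliography}

\appendix
\section{Preliminaries on weakly convex functions}

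For a finite weakly convex function, $\partial f$ is nonempty, locally bounded and outer semicontinuous, and it is a singleton exactly where $f$ is differentiable \cite{rw}. The next lemma lets us ignore any finite initial part of a schedule. Its proof is the contact-set argument familiar from Jensen's lemma \cite{cil}.

\begin{lemma}[Pulling back one step]\label{lem:pull}
Let $f$ be Lipschitz and $\ell$-weakly convex, and let $\alpha>0$.
\begin{enumerate}
\item Every point $z'$ equals $z-\alpha\nabla f(z)$ for some point $z$ of differentiability.
\item For every nonempty open set $\Omega'$ there is a nonempty open set $\Omega$ with $z-\alpha\partial f(z)\subset\Omega'$ for all $z\in\Omega$.
\item For every compact set $K'$ of positive measure there is a compact set $K$ of positive measure on which $f$ is differentiable and $z-\alpha\nabla f(z)\in K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
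Since $f$ is Lipschitz, $f(z)-\norm{z-z'}^2/(2\alpha)$ attains its maximum at some $z$. A quadratic touches $f$ from above there, so $\partial f(z)=\{(z-z')/\alpha\}$. This proves part 1, and outer semicontinuity gives part 2.

For part 3, let $K$ be the set of all such maximizers with $z'\in K'$. It is compact. At each point of $K$, the convex function $\tilde f=f+\frac\ell2\norm\cdot^2$ is touched from above by a global quadratic majorant with Hessian $\ell'I$, where $\ell'=\ell+1/\alpha$. Let $z_1,z_2\in K$ and $\Delta=\nabla\tilde f(z_2)-\nabla\tilde f(z_1)$. Comparing the tangent plane at $z_1$ with the majorant at $z_2$, at the point $z_2-\Delta/\ell'$, gives
\[
\tilde f(z_1)+\ip{\nabla\tilde f(z_1)}{z_2-z_1}\le\tilde f(z_2)-\norm\Delta^2/(2\ell').
\]
Adding the symmetric inequality yields $\norm\Delta\le\ell'\norm{z_2-z_1}$. Hence $z\mapsto z-\alpha\nabla f(z)$ is a Lipschitz map from $K$ onto $K'$, and $K$ is not null.
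\end{proof}

\section{Proofs of the Main Results}

Throughout, $a_0$ is small enough in terms of $\varphi$ for the stated inequalities to hold. We use
\[
\Lambda=\tfrac18\,\mathrm{diag}(7,0,0,2,7),\qquad T(X)=X-2X/\norm X.
\]

\subsection{Proof of Lemma \ref{lem:m}}

\begin{proof}
Expanding $s_\sigma^2$ gives
\begin{equation}\label{eq:expand}
2\norm x-Q_\sigma(x)=\Big(2-\frac{a^2}8\Big)\norm x-\frac{x^\top\Lambda x}{2\norm x}+\frac{a\sigma}4x^{(4)}.
\end{equation}
At a unit vector $x$, the Hessian of this function annihilates $x$ by homogeneity. On a unit vector $\nu\perp x$ its value is $2-a^2/8-\nu^\top\Lambda\nu+\frac12x^\top\Lambda x>0$. The function is thus convex on lines that miss the origin, and by continuity on all lines. The other terms in \eqref{eq:m} are convex, and all terms are semialgebraic and positively homogeneous. Finally, $m(x)\ge m^0_\sigma(x)\ge(2-\frac7{16}-1-O(a))\norm x\ge\frac12\norm x$.
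\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Part 1.} The first two derivatives of $g$ are bounded, so $f$ is Lipschitz and weakly convex. For small $\kappa$ we have $\norm{\nabla_xg}\le\frac14$ everywhere. If $x\ne0$, every $\nu\in\partial m(x)$ satisfies $\ip\nu x=m(x)\ge\frac12\norm x$. Hence all subgradients of $f$ off $\{x=0\}$ have norm at least $\frac14$.

Since $\partial m(0)\supset\BB_0(\frac12)$, the point $(0,y)$ is critical exactly when $\nabla_yg(0,y)=0$. As $\norm{g(0,\cdot)-\varphi}_{C^3}<\delta$, Assumption \ref{as:phi} and the inverse function theorem give the stated critical points and indices. Those of index zero are local minimizers, because $f(x,y)\ge g(0,y)+\frac14\norm x$.

\emph{Part 2.} By Remark \ref{rem:steps}, the schedule with $\xi_t=0$ is $\delta$-admissible from some time $t_0$ on. Theorem \ref{thm:trap}, whose proof uses only part 1, gives a nonempty open set $\Omega$ of values of $z_{t_0}$ for which $z_t\to z^*$. Apply part 2 of Lemma \ref{lem:pull} for $t=t_0-1,\dots,0$.

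\emph{Part 3.} Along an orbit from $\Omega$, Lemma \ref{lem:cycle} and its proof show that $f$ can fail to be differentiable only on the null cones $\{s_\sigma(x)=0\}$. Each step applies one of finitely many $C^1$ maps, given by the smooth branches of the pieces in Table \ref{tab}. At the iterate, the Jacobian of this map is within $O(a)$ of $\mathrm{diag}(J_0,I)$, $I$ or $\mathrm{diag}(J_2,I)$, where $J_0$ and $J_2$ are the invertible matrices in \eqref{eq:J}. Preimages of null sets under local diffeomorphisms are null, so almost every orbit from $\Omega$ avoids the cones at all times. Choose a compact set of such starting points with positive measure, and apply part 3 of Lemma \ref{lem:pull} for $t=t_0-1,\dots,0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}

Put $\zeta=LV_0/8$. We first deduce from Lemma \ref{lem:sense} that the mode is rarely wrong.

\begin{lemma}[Switching]\label{lem:switch}
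Consider consecutive unperturbed cycles that satisfy the hypotheses of Lemma \ref{lem:cycle} and have step sizes in $[\alpha/2,2\alpha]$. Suppose that $\sigma^*\ip\theta{Y_{4j}}\ge\zeta$ for all of them, with a fixed sign $\sigma^*$. Then only $O(\log(1/\alpha))$ of them have mode $-\sigma^*$.
\end{lemma}

\begin{proof}
Suppose cycle $j$ has mode $\sigma^*$ and $s_j>\sqrt a\,\omega_j$. Then $\chi_j=0$ and $a(s_j+\omega_j)=O(\sqrt a\,s_j)$. By \eqref{eq:s} and \eqref{eq:omega},
\[
s_{j+1}-\sqrt a\,\omega_{j+1}\ge\big(\tfrac14-O(\sqrt a)\big)s_j+\big(4\zeta a^{1/4}-O(\sqrt a)\big)h_j>0.
\]
So both the mode and the inequality persist. The inequality holds right after a change of mode, since then $s_j\ge a/2$ and $\omega_j=O(a)$. Thus, once the mode changes to $\sigma^*$, it stays there. The cycles of mode $-\sigma^*$ therefore form a single run, and $\chi_j=0$ for all of them except possibly the last.

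For a cycle of this run with $\chi_j=0$, the number $\mu_j=s_j+\sqrt a\,\omega_j$ is nonnegative, and
\[
\mu_{j+1}\le\big(\tfrac34+O(\sqrt a)\big)\mu_j-\big(4\zeta a^{1/4}-O(\sqrt a)\big)h_j\le\tfrac45\mu_j-\zeta\alpha_{4j}^3.
\]
Here we used $a^{5/4}\kappa^2\ge\delta\ge\alpha_{4j}$. Since $\mu_j=O(a)$ at the start of the run, it can stay nonnegative for only $O(\log(1/\alpha))$ cycles.
\end{proof}

We now prove Theorem \ref{thm:trap}.

\begin{proof}
It suffices to show that $V(Y_{4j})\le V_0$ for all $j$. Lemma \ref{lem:cycle} then applies inductively to every cycle and bounds $X_t$ and $Y_t$.

Suppose that $N$ is the first index with $V(Y_{4N})>V_0$. Lemma \ref{lem:cycle} applies to all cycles $j<N$. For a constant $\tau\in(0,1)$, consider the longest window of cycles $j_0,\dots,N-1$ whose step sizes sum to at most $\tau$. It contains at most one time in $\cP$. By \eqref{eq:steps}, its step sizes are within a factor $2$ of $\alpha:=\alpha_{4N}$. By Lemma \ref{lem:cycle}, $Y$ moves by $O(\tau+a)$ on it.

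Choose $\tau$, depending only on $\varphi$, so that for small $a$ this movement changes $V$ by at most $V_0/2$ and $\ip\theta Y$ by at most $\zeta$. Then $V>V_0/2$ on the window. In particular $j_0>0$, so by maximality the step sizes of the window sum to at least $\tau-4\delta\ge\tau/2$. Consequently $\sum_{j=j_0}^{N-1}\alpha_{4j}\ge\tau/10$.

Call a cycle of the window \emph{good} if it is unperturbed and its mode satisfies $\sigma\ip\theta{Y_{4j}}\ge-2\zeta$. For a good cycle, \eqref{eq:force} and \eqref{eq:bass} give
\begin{align*}
V(Y_{4j+4})-V(Y_{4j})&=4\alpha_{4j}\Big(\ip\theta{Y_{4j}}^2-\sigma\ip\theta{Y_{4j}}-2LV(Y_{4j})+O(a^{1/4})\Big)\\
&\le4\alpha_{4j}\big(4\zeta-LV_0+O(a^{1/4})\big)\le-LV_0\alpha_{4j},
\end{align*}
where the first inequality uses $|\ip\theta{Y_{4j}}|\le1$.

If some unperturbed cycle is not good, then $\ip\theta Y$ has a constant sign and modulus at least $\zeta$ on the whole window. Lemma \ref{lem:switch}, applied to the at most two unperturbed stretches, shows that there are only $O(\log(1/\alpha))$ such cycles. Each increases $V$ by $O(\alpha)$. The perturbed cycle, if there is one, increases $V$ by $O(a)$. Since $\alpha\le\delta\le a^2$,
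\[
V(Y_{4N})-V(Y_{4j_0})\le-LV_0\tau/10+O\big(\alpha\log(1/\alpha)+a\big)<0.
\]
This contradicts $V(Y_{4j_0})\le V_0<V(Y_{4N})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cycle}}

We first record the rescaled recursion. Write $\hat y=y-y^*$ and
\[
w=-\nabla_xg(z^*),\qquad A=-\nabla^2_{xx}g(z^*),\qquad B'=-\nabla^2_{xy}g(z^*).
\]
Near $z^*$, the map $-\nabla_xg_0=\kappa B(y-\bar y)$ is affine. Hence $w$, $A$ and $B'-\kappa B$ are $O(\delta)$. When $x$ and $\hat y$ are $O(\alpha_t)$, Taylor's formula gives
\[
-\nabla_xg=w+Ax+B'\hat y+O(\delta\alpha_t^2),\qquad-\nabla_yg=-H\hat y+\kappa B^\top x+O(\delta\alpha_t).
\]
Let $M_t\in\partial_Bm(x_t)=\partial_Bm(X_t)$ be the selected subgradient of $m$. If $X_t,Y_t=O(1)$ and $t\notin\cP$, then
\begin{align}
\rho_tX_{t+1}&=X_t-M_t+w+\alpha_tAX_t+B'\hat y_t+O(\delta\alpha_t^2),\label{eq:X}\\
\hat y_{t+1}-\hat y_t&=a\kappa\alpha_t^2\big(-HY_t+a^{-1}B^\top X_t+O(a)\big).\label{eq:y}
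\end{align}
A time $t\in\cP$ adds $O(\delta)$ to $X_{t+1}$ and $O(\delta/(a\kappa))$ to $Y_{t+1}$. In either case,
\begin{equation}\label{eq:crude}
X_{t+1}=X_t-M_t+O(a^2),\qquad Y_{t+1}=Y_t+O(a).
\end{equation}

For $a=0$, the Jacobians of $T+\nabla Q_\sigma$ at $p$ and of $T$ at $q$ are $J_0=2pp^\top-I+\Lambda$ and $J_2=2qq^\top-I$. Explicitly,
\begin{equation}\label{eq:J}
\begin{aligned}
J_0X&=-\big(\tfrac18X^{(1)},X^{(3)},X^{(2)},\tfrac34X^{(4)},\tfrac18X^{(5)}\big),\\
J_2X&=-\big(X^{(2)},X^{(1)},X^{(3)},X^{(4)},X^{(5)}\big),\\
JX:=J_2J_0X&=\big(X^{(3)},\tfrac18X^{(1)},X^{(2)},\tfrac34X^{(4)},\tfrac18X^{(5)}\big).
\end{aligned}
\end{equation}
In particular, $\norm{JX}_*\le\frac12\norm X_*$. We now prove the lemma.

\begin{proof}
\emph{The active pieces.} For $a=0$, the values of $(m^0,m^1,m^2)$ are
\[
\big(\tfrac52,\ -1,\ \le\tfrac32\big)\ \text{at }p,\qquad\big(\tfrac52-\tfrac7{32},\ -1,\ \tfrac52\big)\ \text{at }q.
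\]
The bound at $p$ uses $\ip\nu p=\ip\nu u-\ip\nu q\le\frac12$. At $-p-u$ and $-q-u$ we have $m^1=3$ and $m^0,m^2\le2\sqrt3-\frac32<3$. So within $O(a)$ of these four points, the superscript of the active piece is the one in Table \ref{tab}. Near $q$ we have $m^2_\sigma(X)=2\norm X+\ip{c_\sigma}X$.

It remains to compare the two signs. On $\cS_\sigma$, \eqref{eq:expand} gives
\[
m^0_\sigma(X)-m^0_{-\sigma}(X)\ge\tfrac12a\sigma X^{(4)}-2a|X^{(5)}|>0.
\]
Also, $m^1_\sigma>m^1_{-\sigma}$ when $\sigma X^{(4)}$ and $\sigma X^{(5)}$ are both negative, and $m^2_\sigma>m^2_{-\sigma}$ when both are positive.

\emph{The table.} The limiting gradients of $m^0_\sigma$ give
\[
X_{4j}-M_{4j}=T(X_{4j})+\nabla Q_\sigma(X_{4j})+3a\chi_j\nabla s_\sigma(X_{4j})-c_\sigma,
\]
with $\chi_j$ as in the statement. On $\cS_\sigma$ we have $\norm X=1+O(a^{3/2})$, and therefore
\[
T(X)=-X+O(a^{3/2}),\quad\nabla Q_\sigma(X)=\tfrac14\sigma s_\sigma(X)\e_4+O(a^{3/2}),\quad\nabla s_\sigma(X)=\sigma\e_4+O(a).
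\]
With \eqref{eq:crude}, this proves the second row. Up to $O(a^2)$,
\begin{equation}\label{eq:range}
s'\in[0,\tfrac32a]\ \text{ if }\chi_j=0,\qquad s'\in[-\tfrac{27}8a,-3a]\ \text{ if }\chi_j=1.
\end{equation}
The last two entries of the second row are thus negative, so the next step subtracts $c'_\sigma$. This gives the third row, whose last two entries are positive and for which $\norm X=1+O(a^{3/2})$. The next step is $X\mapsto T(X)-c_\sigma$ and gives the fourth row. Its last two entries are negative, and subtracting $c'_\sigma$ gives the fifth row.

\emph{The next cycle.} Expand the same four steps to first order about $p$ and $q$. The remainders are $O(a^2)$. Each pair of steps adds $-c_\sigma-c'_\sigma=u+\sigma a(8\e_4+2\e_5)$, and the two $\e_5$-terms cancel because $J_2\e_5=-\e_5$. Hence
\[
X_{4j+4}-p=J(X_{4j}-p)+O(a)\,\e_4+O(a^2),
\]
so $\norm{X_{4j+4}-p}_*\le\frac12a^{3/2}+O(a^2)<a^{3/2}$. By \eqref{eq:range}, up to $O(a^{3/2})$, the number $\sigma X^{(4)}_{4j+4}$ lies in $[a,\frac52a]$ if $\chi_j=0$ and in $[-\frac{19}8a,-2a]$ if $\chi_j=1$. The claims about the next mode and $s_{j+1}$ follow.

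\emph{The motion of $Y$.} The bound $Y_t=Y_{4j}+O(a)$ follows from \eqref{eq:crude}. We have
\[
B^\top X=-a^{1/4}X^{(4)}H^{-1}\theta+X^{(5)}b.
\]
Over the cycle, $X^{(4)}_t=O(a)$ and the four values $X^{(5)}_t$ sum to $-2\sigma a+O(a^{3/2})$. Summing \eqref{eq:y} and using $\rho_t=1+O(\delta\alpha_t)$ gives \eqref{eq:force}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sense}}

We compare the iterates with a periodic orbit that lies exactly on the switching surface $\{s_\sigma=0\}$ for every constant input. For $\rho$ near $1$ and $U$ near $u$, define
\[
F_0(X)=\rho^{-2}\big(T(X)+\nabla Q_\sigma(X)+U\big),\qquad F_2(X)=\rho^{-2}\big(T(X)+U\big).
\]

\begin{lemma}[Exact periodic orbit]\label{lem:exact}
There is a smooth map $P=P_\sigma(a,\rho,U)$, defined near $(0,1,u)$ and equal to $p$ there, such that $P'=\rho^{-2}U-P$ satisfies
\[
F_0(P)=P',\quad F_2(P')=P,\quad s_\sigma(P)=0,\quad\nabla Q_\sigma(P)=0,\quad\norm P=\norm{P'}=\frac2{1+\rho^2}.
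\]
\end{lemma}

\begin{proof}
Consider the five equations
\[
P^{(1)}=P^{(5)}=s_\sigma(P)=0,\qquad\norm P=\norm{\rho^{-2}U-P}=\frac2{1+\rho^2}.
\]
At $(a,\rho,U)=(0,1,u)$ they are solved by $p$. Their gradients there are $\e_1,\e_5,\sigma\e_4,p,-q$, which are linearly independent, so the implicit function theorem gives $P$. The first three equations imply $\nabla Q_\sigma(P)=0$. On the sphere of radius $2/(1+\rho^2)$ we have $T(X)=-\rho^2X$. Hence $F_0(P)=\rho^{-2}U-P=P'$ and $F_2(P')=\rho^{-2}U-P'=P$.
\end{proof}

We now prove Lemma \ref{lem:sense}.

\begin{proof}
For cycle $j$ of mode $\sigma$, write $\alpha=\alpha_{4j}$ and $\rho=\rho_{4j}$, and define
\[
W_j=-c_\sigma-\rho c'_\sigma+(1+\rho)w+\alpha A(w-c_\sigma),\qquad U_j=W_j+2B'\hat y_{4j},
\]
\[
P_j=P_\sigma(a,\rho,U_j),\qquad\Delta_j=X_{4j}-P_j,\qquad\omega_j=\norm{\Delta_j}_*.
\]
Since $U_j=u+O(a)$, we have $P_j=p+O(a)$ and $\omega_j=O(a)$. Since $s_\sigma(P_j)=0$,
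\begin{equation}\label{eq:slin}
s_\sigma(X)=\sigma\ip{\e_4}{X-P_j}+O(a\norm{X-P_j}).
\end{equation}
In particular, $\norm{\Delta_j}=O(|s_j|+\omega_j)$. From now on the cycle is unperturbed and $\chi_j=0$, so $s_j\ge0$. We will use the identity $\delta\alpha^2=ah_j$.

\emph{Step 1: cancellation of the Hessian.} Let $t\in\{4j,4j+2\}$, and put $D_{4j}=\nabla Q_\sigma(X_{4j})$ and $D_{4j+2}=0$. By \eqref{eq:steps}, replacing the step sizes and their ratios in \eqref{eq:X} by $\alpha$ and $\rho$ costs $O(\delta\alpha^2)$. Therefore
\begin{align*}
\rho X_{t+1}&=T(X_t)+D_t-c_\sigma+w+\alpha AX_t+B'\hat y_t+O(\delta\alpha^2),\\
\rho X_{t+2}&=X_{t+1}-c'_\sigma+w+\alpha AX_{t+1}+B'\hat y_{t+1}+O(\delta\alpha^2).
\end{align*}
Multiply the second equation by $\rho$ and substitute the first. Since $\rho-1=O(\delta\alpha)$ and $\hat y_{t+1}=O(\alpha)$,
\[
\rho^2X_{t+2}=T(X_t)+D_t-c_\sigma-\rho c'_\sigma+(1+\rho)w+\alpha A(X_t+X_{t+1})+B'(\hat y_t+\hat y_{t+1})+O(\delta\alpha^2).
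\]
Let $\varepsilon_t=\big|\norm{X_t}-1\big|+\norm{D_t}+\alpha$. The first equation and the identity $\norm{X+T(X)}=2\big|\norm X-1\big|$ give
\[
X_t+X_{t+1}=w-c_\sigma+O(\varepsilon_t).
\]
The main term is the same in both halves of the cycle. Thus
\begin{equation}\label{eq:half}
\rho^2X_{t+2}=T(X_t)+D_t+W_j+B'(\hat y_t+\hat y_{t+1})+O(\delta\alpha\varepsilon_t).
\end{equation}

\emph{Step 2: cancellation of the constant input.} Take $U=U_j$ in $F_0$ and $F_2$, and set
\[
\pi_0=B'(\hat y_{4j+1}-\hat y_{4j}),\qquad\pi_2=B'(\hat y_{4j+2}+\hat y_{4j+3}-2\hat y_{4j}).
\]
Both are $O(h_j)$, by \eqref{eq:y}, Table \ref{tab} and $B'=O(\kappa)$. Equation \eqref{eq:half} reads
\[
X_{4j+2}=F_0(X_{4j})+\rho^{-2}\pi_0+O(\delta\alpha\varepsilon_{4j}),\qquad X_{4j+4}=F_2(X_{4j+2})+\rho^{-2}\pi_2+O(\delta\alpha\varepsilon_{4j+2}).
\]
Lemma \ref{lem:exact} gives $\varepsilon_{4j}=O(\norm{\Delta_j}+\alpha)$ and $\varepsilon_{4j+2}=O(\norm{X_{4j+2}-P'_j}+\alpha)$. On balls of radius $O(a)$ about $p$ and $q$, the Jacobians of $F_0$ and $F_2$ are $J_0+O(a)$ and $J_2+O(a)$. Subtracting $P'_j=F_0(P_j)$ and $P_j=F_2(P'_j)$, we obtain
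\begin{equation}\label{eq:lin}
X_{4j+4}-P_j=J\Delta_j+J_2\pi_0+\pi_2+O\big(a\norm{\Delta_j}+ah_j\big).
\end{equation}

The next cycle has the same mode. From one cycle to the next, $\rho$ and $W_j$ change by $O(\delta\alpha^2)$, and $B'\hat y_{4j}$ changes by $O(h_j)$. Hence $P_{j+1}-P_j=O(h_j)$. Taking the seminorm $\norm\cdot_*$ in \eqref{eq:lin} now proves \eqref{eq:omega}.

\emph{Step 3: the signal.} By \eqref{eq:slin}, \eqref{eq:lin} and \eqref{eq:J},
\begin{equation}\label{eq:signal}
s_{j+1}=\tfrac34s_j+\sigma\ip{\e_4}{\pi_2-\pi_0}+O\big(a(s_j+\omega_j)+ah_j\big).
\end{equation}
The vector $\pi_2-\pi_0$ is $B'$ applied to the sum of the first three increments of $\hat y$ in the cycle, taken with weights $1,2,1$. So \eqref{eq:y} gives
\[
\pi_2-\pi_0=a\kappa\alpha^2B'\Big(-4HY_{4j}+a^{-1}B^\top(X_{4j}+2X_{4j+1}+X_{4j+2})+O(a)\Big).
\]
The matrix $B^\top$ involves only the fourth and fifth coordinates. With weights $1,2,1$, the last two columns of Table \ref{tab} sum to $s_j-3s'=-\frac54s_j$ and to $0$. The middle term in the bracket is therefore $O(s_j/a+\sqrt a)$. Finally, $B'=\kappa B+O(\delta)$ and $-\e_4^\top BH=a^{1/4}\theta^\top$, so
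\[
\ip{\e_4}{\pi_2-\pi_0}=h_j\Big(4a^{1/4}\ip\theta{Y_{4j}}+O(s_j/a+\sqrt a)\Big).
\]
Since $h_j/a\le a$, substituting this in \eqref{eq:signal} proves \eqref{eq:s}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:large}}

\begin{proof}
Take $\varphi$ from \eqref{eq:example} with $n=1$, let $f_0=g_0+m$, and consider its strict saddle. Choose $t_0\ge1$ from which the schedule is $\delta$-admissible. By part 1 of Lemma \ref{lem:pull}, there is a point $\bar z$ whose orbit, started at time $1$, passes only through points of differentiability before time $t_0$ and then lies in the trapping region \eqref{eq:trap} for time $t_0$.

The map $\partial f_0$ is continuous at these finitely many points, and $y^*$ depends continuously on $g$. So the orbit still enters the trapping region if it starts near $\bar z$ and $f_0$ is replaced by $f_0+\tilde g$ with $\norm{\tilde g}_{C^3}$ small. By Theorem \ref{thm:trap}, all these orbits converge to the strict saddle and stay in the interior of some ball $\BB_0(R)$.

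Let $\Psi$ be smooth with values in $[0,1]$, equal to $1$ on $\BB_0(R)$ and to $0$ outside $\BB_0(2R)$. Put
\[
F_1(z)=\Psi(z)f_0(z)+(1-\Psi(z))\frac{\norm{z-\bar z}^2}{2\alpha_0}.
\]
This function is weakly convex, because $\Psi m$ is the supremum of the functions $\Psi(z)\ip\nu x$ over $\nu\in\partial m(0)$, and these have uniformly bounded Hessians. If $\norm{z_0}>2R$, the first step on $F_1+\tilde g$ lands at $\bar z-\alpha_0\nabla\tilde g(z_0)$, and the orbit continues as one of those above. Finally, let $F(z)=\lambda^2F_1(z/\lambda)$ with $\lambda=\epsilon/(2R)$. This rescales all orbits by $\lambda$, keeps the step sizes, and changes $C^3$ norms by at most a constant factor.
\end{proof}

\end{document}
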